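# A short proof of the Nash–Wardrop distance bounds in monotone aggregative games with coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Paccagnan, Gentile, Parise, Kamgarpour and Lygeros on variational Nash and Wardrop equilibria. It concerns convex aggregative games with uniformly bounded strategy sets and continuously differentiable costs that are uniformly Lipschitz in the average strategy. If the Nash or the Wardrop operator is strongly monotone, the theorem gives a unique equilibrium of that type and bounds its distance from any equilibrium of the other type. If the agents only pay a common strongly monotone price, it gives a unique Wardrop average and bounds its distance from any Nash average. We prove all three statements from first principles, with the original assumptions and constants. A single least-squares minimization replaces the topological existence theorems on which the earlier proofs rely.

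## I. Introduction

Drivers sharing a road network and consumers sharing a power grid affect one another through their average behavior. *Aggregative games* model such interactions and admit two natural solution concepts. At a *Nash equilibrium* every agent accounts for its own effect on the average, whereas at a *Wardrop equilibrium* it takes the average as given.

### Nash and Wardrop equilibria

The main result of Paccagnan et al. [1, Theorem 1] quantifies the gap between the two concepts in a population of $M$ agents. It applies to variational equilibria of convex games with uniformly bounded strategies and continuously differentiable costs that are uniformly Lipschitz in the average. If the Nash or the Wardrop operator is strongly monotone with constant $\alpha_M$, the strategies differ by $O(1/(\alpha_M\sqrt M))$. If the costs consist only of a payment at a common strongly monotone price, the averages differ by $O(1/\sqrt M)$. Each bound comes with an existence and uniqueness statement.

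### An elementary proof

The proof in [1] combines an existence theorem of topological origin [3], a sensitivity theorem [4], and a separate computation for the price case. Jacquot, Wan, Beaude and Oudjane [2] obtain two of the three bounds more directly, but also import existence and uniqueness. We give a complete proof in two steps:

- we obtain existence by minimizing a sum of squared residuals and using the residuals as averaging weights, which shows in one line that they vanish;
- we obtain all the uniqueness statements and all the bounds from one inequality, a symmetric form of the one in [2].

Only compactness, first-order calculus and the Cauchy–Schwarz inequality are needed. No fixed-point, separation, minimax or sensitivity theorem is used. Section IV-A compares the proofs and credits the ideas that we borrow.

*Organization:* Section II describes the game. Section III introduces the variational inequalities and carries out the first step. Section IV states the theorem and carries out the second.

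*Notation:* $\|\cdot\|$ is the Euclidean norm, $[x^i]_{i=1}^M$ is the column that stacks $x^1,\dots,x^M$, and $x^{-i}$ omits the $i$-th block. We write $[s]_+:=\max\{s,0\}$, so that $\frac12[s]_+^2$ has the continuous derivative $[s]_+$. The gradients with respect to the first and second argument of a function are $\nabla_1$ and $\nabla_2$.

## II. Problem formulation

We use the model of [1]. In the game $\mathcal G_M$, agent $i\in\{1,\dots,M\}$ selects $x^i\in\mathcal X^i\subset\mathbb R^n$ and pays $J^i(x^i,\sigma(x))$, where

$$x:=[x^i]_{i=1}^M,\qquad \sigma(x):=\frac1M\sum_{j=1}^M x^j .$$

A function $g:\mathbb R^{Mn}\to\mathbb R^m$ describes the coupling constraint. We set

$$\mathcal X:=\mathcal X^1\times\dots\times\mathcal X^M,\qquad \mathcal Q:=\{x\in\mathcal X\mid g(x)\le 0\}.$$

### A. Equilibrium definitions

**Definition 1** (Nash equilibrium). A point $x\in\mathcal Q$ is a Nash equilibrium if $J^i(x^i,\sigma(x))\le J^i(y^i,\sigma(y))$ for every $i$ and every $y\in\mathcal Q$ with $y^{-i}=x^{-i}$. □

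**Definition 2** (Wardrop equilibrium). A point $x\in\mathcal Q$ is a Wardrop equilibrium if $J^i(x^i,\sigma(x))\le J^i(y^i,\sigma(x))$ for every $i$ and every $y\in\mathcal Q$ with $y^{-i}=x^{-i}$. □

The two definitions differ only in whether a deviation moves the average.

## III. Connection with variational inequalities

**Definition 3** (Variational inequality). Given $\mathcal K\subseteq\mathbb R^d$ and $F:\mathcal K\to\mathbb R^d$, we say that $\bar x\in\mathcal K$ solves $\mathrm{VI}(\mathcal K,F)$ if $F(\bar x)^\top(u-\bar x)\ge0$ for every $u\in\mathcal K$. □

Differentiating each cost in the agent's own strategy, with the average frozen or not, gives the Wardrop and Nash operators

$$
\begin{aligned}
F_{\rm W}(x)&:=[\nabla_1J^i(x^i,\sigma(x))]_{i=1}^M,\\
F_{\rm N}(x)&:=F_{\rm W}(x)+\tfrac1M[\nabla_2J^i(x^i,\sigma(x))]_{i=1}^M .
\end{aligned}\tag{1}
$$

**Assumption 1.** The sets $\mathcal X^i$ are closed and convex, the components of $g$ are convex, and $\mathcal Q\neq\emptyset$. Each $J^i$ is continuously differentiable on $\mathcal X^i\times\sigma(\mathcal X)$. Both $x^i\mapsto J^i(x^i,z)$, for fixed $z\in\sigma(\mathcal X)$, and $x^i\mapsto J^i(x^i,\sigma(x))$, for fixed $x^j\in\mathcal X^j$ with $j\ne i$, are convex. □

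Under this assumption $\mathcal Q$ is closed and convex, and both operators are continuous. For completeness we prove the following standard fact.

**Proposition 1.** *Under Assumption 1, the solutions of $\mathrm{VI}(\mathcal Q,F_{\rm N})$ are Nash equilibria and those of $\mathrm{VI}(\mathcal Q,F_{\rm W})$ are Wardrop equilibria.* □

*Proof:* Let $x$ be a solution and test it against $y\in\mathcal Q$ with $y^{-i}=x^{-i}$. This shows that the function minimized by agent $i$ has a nonnegative derivative at $x^i$ in the direction $y^i-x^i$. By convexity, its value at $y^i$ is at least its value at $x^i$. ■

The solutions of these two problems are called *variational* Nash and Wardrop equilibria, and are written $\bar x_{\rm N}$ and $\bar x_{\rm W}$.

**Definition 4** (Monotonicity). An operator $F$ is strongly monotone on $\mathcal K$ with constant $\alpha>0$ if $(F(y)-F(x))^\top(y-x)\ge\alpha\|y-x\|^2$ for all $x,y\in\mathcal K$. It is monotone if this holds with $\alpha=0$. □

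The statement of the next lemma is classical [8], [9]. Its proof is the main simplification of this paper.

**Lemma 1.** *Let $\mathcal K\subset\mathbb R^d$ be nonempty, compact and convex, and let $F:\mathcal K\to\mathbb R^d$ be continuous and monotone. Then $\mathrm{VI}(\mathcal K,F)$ has a solution.* □

*Proof:* Fix $y_1,\dots,y_k\in\mathcal K$ and let $x$ minimize over $\mathcal K$ the function

$$\varphi(u):=\frac12\sum_{j=1}^k\big[F(y_j)^\top(u-y_j)\big]_+^2 .$$

Let $w_j:=[F(y_j)^\top(x-y_j)]_+$ be the residuals, so that $\nabla\varphi(x)=\sum_jw_jF(y_j)$. Let $z\in\mathcal K$ be the average of the $y_j$ with weights proportional to $w_j$ (take $z=x$ if all $w_j$ are zero). Then

$$
\sum_j w_j^2=\sum_jw_jF(y_j)^\top(x-y_j)\le\sum_jw_jF(y_j)^\top(z-y_j)\le F(z)^\top\sum_jw_j(z-y_j)=0. \tag{2}
$$

The first inequality is the optimality condition $\nabla\varphi(x)^\top(z-x)\ge0$, and the second is monotonicity.

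Hence every $w_j$ is zero. In other words, any finitely many of the closed sets $\{u\in\mathcal K\mid F(y)^\top(u-y)\le0\}$, $y\in\mathcal K$, have a common point. By compactness, some $\bar x$ belongs to all of them.

For $u\in\mathcal K$ and $t\in(0,1]$, the choice $y=\bar x+t(u-\bar x)$ gives $F(\bar x+t(u-\bar x))^\top(u-\bar x)\ge0$. Letting $t\to0$ shows that $\bar x$ is a solution. ■

## IV. Distance between Nash and Wardrop equilibria in large populations

We now consider a sequence of games $(\mathcal G_M)_{M=1}^\infty$. Costs and constraints may vary with $M$, although the notation does not show it.

**Assumption 2.** One compact convex set $\mathcal X^0\subset\mathbb R^n$ contains all the sets $\mathcal X^i$ of all the games. There is a constant $L_2$ such that

$$|J^i(x^i,z)-J^i(x^i,z')|\le L_2\|z-z'\|$$

for all $M$, all $i$, all $x^i\in\mathcal X^i$ and all $z,z'\in\mathcal X^0$. □

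We put $R:=\max_{z\in\mathcal X^0}\|z\|$ and note that $\sigma(\mathcal X)\subseteq\mathcal X^0$ by convexity.

**Theorem 1** ([1, Theorem 1]). *Suppose that Assumption 1 holds for every $\mathcal G_M$ and that Assumption 2 holds for the sequence.*

*1) Let $F_{\rm N}$ be strongly monotone on $\mathcal Q$ with constant $\alpha_M>0$. Then $\mathcal G_M$ has exactly one variational Nash equilibrium $\bar x_{\rm N}$, and every variational Wardrop equilibrium $\bar x_{\rm W}$ satisfies*

$$\|\bar x_{\rm N}-\bar x_{\rm W}\|\le\frac{L_2}{\alpha_M\sqrt M}. \tag{3}$$

*2) Let $F_{\rm W}$ be strongly monotone on $\mathcal Q$ with constant $\alpha_M>0$. Then $\mathcal G_M$ has exactly one variational Wardrop equilibrium $\bar x_{\rm W}$, and every variational Nash equilibrium $\bar x_{\rm N}$ satisfies (3).*

*3) Let $J^i(x^i,z)=p(z)^\top x^i$ for all agents of all the games, with $p$ strongly monotone on $\mathcal X^0$ with constant $\alpha>0$. Then variational Wardrop equilibria of $\mathcal G_M$ exist and all have the same average $\bar\sigma$. Every variational Nash equilibrium $\bar x_{\rm N}$ satisfies*

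$$\|\sigma(\bar x_{\rm N})-\bar\sigma\|\le\sqrt{\frac{2RL_2}{\alpha M}}. \tag{4}$$

*In particular, as $M\to\infty$ the distance in (4) tends to zero, and so does the distance in (3) provided that $\alpha_M\sqrt M\to\infty$.* □

*Proof:* Let $F:=F_{\rm N}$ in case 1) and $F:=F_{\rm W}$ in cases 2) and 3). In case 3) each block of $F(x)$ equals $p(\sigma(x))$, and the blocks of $y-x$ sum to $M(\sigma(y)-\sigma(x))$. The hypotheses therefore give, for all $x,y\in\mathcal Q$,

$$
(F(y)-F(x))^\top(y-x)\ \ge\ D(x,y):=
\begin{cases}
\alpha_M\|y-x\|^2&\text{in cases 1), 2)},\\
\alpha M\|\sigma(y)-\sigma(x)\|^2&\text{in case 3)}.
\end{cases}\tag{5}
$$

*Existence.* By (5) the continuous operator $F$ is monotone on the compact convex set $\mathcal Q$. By Lemma 1, $\mathrm{VI}(\mathcal Q,F)$ has a solution $x$.

*Uniqueness.* Let $G$ be either of the operators in (1), and let $y$ solve $\mathrm{VI}(\mathcal Q,G)$. Since $F(x)^\top(y-x)\ge0\ge G(y)^\top(y-x)$, inequality (5) yields

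$$D(x,y)\le(G(y)-F(y))^\top(x-y). \tag{6}$$

For $G=F$ this gives $D(x,y)=0$, which proves the three uniqueness claims.

*Bounds.* Let $G$ be the other operator. By (1), the right-hand side of (6) equals, up to sign, the sum over $i$ of the derivatives at $t=0$ of

$$t\mapsto J^i\big(y^i,\ \sigma(y)+\tfrac tM(x^i-y^i)\big),\qquad t\in[0,1].$$

The second argument is the average after agent $i$ alone moves from $y^i$ towards $x^i$, so it stays in $\sigma(\mathcal X)\subseteq\mathcal X^0$. By Assumption 2, the $i$-th derivative is at most $L_2\|x^i-y^i\|/M$ in absolute value. The Cauchy–Schwarz inequality and $\|x^i-y^i\|\le2R$ then give

$$D(x,y)\le\frac{L_2}{M}\sum_{i=1}^M\|x^i-y^i\|\le L_2\min\Big\{\frac{\|x-y\|}{\sqrt M},\ 2R\Big\}. \tag{7}$$

The first entry of the minimum gives (3) and the second gives (4). ■

As observed in [1], if $p$ is Lipschitz on $\mathcal X^0$ with constant $L_p$, one may take $L_2=RL_p$ in (4). Indeed, $|(p(z)-p(z'))^\top x^i|\le RL_p\|z-z'\|$.

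**Remark 1** (Equilibria of the other type). As in [1], each statement asserts existence only for the equilibrium associated with $F$, and bounds its distance from every equilibrium of the other type. Equilibria of the other type also exist [3, Corollary 2.2.5]. That separate fact is not part of the theorem, and we neither use it nor reprove it.

**Remark 2** (Strategy sets with empty interior). The proof in [1] passes through the estimate $\|F_{\rm N}(x)-F_{\rm W}(x)\|\le L_2/\sqrt M$, which needs care if $\mathcal X^0$ lies in a hyperplane $a^\top z=1$. Adding $c(a^\top z-1)$ to every $J^i(x^i,z)$ preserves both assumptions and $L_2$, yet makes that norm arbitrarily large as $c$ grows. The gradients must then be projected onto the directions of $\mathcal X^0$. Our proof of (7) differentiates only along feasible directions, so it covers this case as written.

### A. Comparison with the literature

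Haurie and Marcotte [5] proved a precursor of statement 3) for congestion games with replicated agents. Theorem 1 is due to [1]. The closest later work, and the shortest earlier derivation of the bounds known to us, is [2, Theorem 1]. It treats statements 2) and 3) for coupling constraints on the average, and also allows nonsmooth costs and general aggregatively strongly monotone operators. Table I lists what each proof uses.

| Part of the theorem | Paccagnan et al. [1] | Jacquot et al. [2] | This paper |
|---|---|---|---|
| Existence | cited from [3] | cited theorem on set-valued variational inequalities | proved by (2) |
| Uniqueness | cited from [3]; implicit for $\bar\sigma$ | referred to [3] | (6) with $G=F$ |
| Bound in 1) | sensitivity theorem [4, Theorem 1.14] | not stated | (7) |
| Bound in 2) | same theorem | sum of two variational inequalities | (7) |
| Bound in 3) | separate computation with $\nabla p$ | same sum | (7) |

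*Table I: Ingredients of the three proofs.*

Testing two solutions against each other, as in (6), is a standard device, and [2] uses it for this very purpose. We claim no novelty for that step. Leaving $F$ and $G$ free merely lets one computation serve every case.

The substantial saving is in existence. The results invoked in [1] and [2] rest on degree theory or fixed-point theorems of Brouwer type. The usual contraction argument cannot replace them, because Assumption 1 does not make the operators Lipschitz, and in case 3) $F_{\rm W}$ need not be strongly monotone. Here that theory is replaced by the single chain (2).

It has long been known that monotone problems can be treated without Brouwer's theorem. The solvability of finite systems like the one in our proof goes back to Minty [6]. It also follows from the convex Knaster–Kuratowski–Mazurkiewicz (KKM) principle of Granas and Lassonde [11]; see also [13]. In the elementary account [12], that principle requires a separation theorem, an induction to prove Klee's intersection theorem, and a second induction. Our proof needs none of these steps.

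Several ingredients of our proof of Lemma 1 are borrowed. The reduction to finitely many inequalities is standard, and the final limit is Minty's device [7], [8]. The second inequality in (2) is the usual verification of the KKM property for monotone operators; see [10], [13]. Positive parts appear as weights, together with the sum of their squares, in the treatment of symmetric zero-sum games by Brown and von Neumann [15]. Least-squares solutions of linear inequalities are used to prove theorems of the alternative in [16]. Our argument combines these ideas by taking the least-squares residuals as the weights of the test point $z$.

We have not seen this combination elsewhere. However, Crouzeix [14] also gives an elementary proof of the statement of Lemma 1. Only the abstract of that note was available to us, so we have not compared the two arguments and claim no priority over it.

## V. Conclusions

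We proved [1, Theorem 1] under its original assumptions and with its original constants, including its existence and uniqueness statements. Existence comes from the least-squares inequality (2), and everything else comes from the comparison (6). The decentralized algorithms of [1] are separate results and were not considered here.
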